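\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{de}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\Rm}{R_\infty}

\begin{document}

\title{Nearly Optimal Secret Sharing Based on Min-Entropies for Arbitrary Secret Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret sharing schemes (SSSs) whose security and share size are both measured by min-entropy. Iwamoto and Shikata constructed non-perfect schemes of this kind for non-uniform binary secrets, and left larger alphabets open.

We solve this problem with shares of nearly optimal min-entropy in the worst case. For every finite secret $S$ and every monotone access structure on $n$ participants, we construct a secure scheme with $2^{\Rm(V_i)}\le 2^{\Rm(S)}+n$ for every share $V_i$. It is non-perfect whenever $S$ is non-uniform and some nonempty set is forbidden. We also prove lower bounds for worst-case access structures. For a fixed distribution with two largest probabilities $p_1\ge p_2>0$, the optimal worst-case share min-entropy tends to $-\log(p_1-p_2)$ as $n\to\infty$ if $p_1>p_2$, and equals $\log n+O(\log\log n)$ if $p_1=p_2$. For long uniform secrets, the additive term $n$ is asymptotically optimal.

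Finally, for access structures without redundant participants, we show that ideal schemes exist only for matroid ports. They exist for every distribution on ports of regular matroids, and for a binary secret exactly on ports of binary matroids.
\end{abstract}

\section{Introduction}
A secret sharing scheme (SSS) \cite{Shamir,Blakley} splits a secret $S$ into shares $V_1,\dots,V_n$ so that the qualified sets of participants can recover it. Perfect security asks that the shares of each forbidden set be independent of $S$. A weaker requirement is that they do not improve the chance of guessing $S$ in one attempt. This is security based on min-entropy. It was studied for encryption in \cite{AS,IS15}, and it is compared with other security notions for SSSs in \cite{DG}.

Iwamoto and Shikata \cite{IS14} developed SSSs under this criterion and measured the shares by min-entropy as well. They proved the lower bound $\Rm(V_i)\ge\Rm(S)$ and two existence theorems. The first \cite[Theorem~2]{IS14} gives non-perfect schemes for general access structures when the secret is non-uniform and {\em binary}. Larger alphabets are left open in \cite[Remark~5]{IS14}. That construction gives a participant one bit for each maximal forbidden set not containing the participant, and $\Rm(V_i)$ can be exponential in $n$. The second \cite[Theorem~4]{IS14} gives ideal threshold schemes, which attain the lower bound, for a one-parameter family of distributions on a finite field. We know of no later work that settles the open problem or determines the worst-case min-entropy of the shares.

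In this paper we strengthen both theorems. Let $p_1\ge p_2>0$ be the two largest probabilities of $S$.

Our main result concerns general access structures. For every distribution of the secret and every monotone access structure, we construct a secure scheme with
\begin{align}\label{eq:main}
2^{\Rm(V_i)}\le\min\Big\{2^{\Rm(S)}+n,\ \frac1{p_1-p_2}\Big\}
\end{align}
for all $i$, where $1/0=\infty$. The scheme is non-perfect whenever a non-perfect secure scheme can exist. By \eqref{eq:main}, a share exceeds the secret by at most $\log(1+np_1)$ bits of min-entropy. Thus every access structure is nearly ideal once $\Rm(S)-\log n$ is large. Both terms in \eqref{eq:main} are nearly tight for worst-case access structures, in the senses stated in Corollary~\ref{cor:tight}. Shannon entropy behaves very differently: under perfect security, some access structures force $H(V_i)=\Omega(n/\log n)H(S)$ for some $i$ \cite{Csirmaz}.

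Our second result concerns ideal schemes for access structures without redundant participants. Under perfect security, Brickell and Davenport \cite{BD} showed that ideal schemes exist only for matroid ports, and Beimel and Chor \cite{BC} determined the structures that are ideal for binary secrets and those that are ideal for all alphabets. We show that the Brickell--Davenport theorem and the binary characterization remain true for min-entropies, where both security and ideality are weaker requirements. We also construct ideal schemes for many more distributions than in \cite{IS14}. For instance, the $(n,n)$-threshold structure is ideal for every distribution.

Section~\ref{sec:model} gives the definitions. Section~\ref{sec:LB} presents the lower bounds, Section~\ref{sec:general} the general construction, and Section~\ref{sec:ideal} the results on ideal schemes. The two longer lower bound proofs are in the appendices.

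\section{Model and Security Definition}\label{sec:model}
We follow the model of \cite{IS14}. Secrets and shares take finitely many values, logarithms are binary, and $[n]:=\{1,\dots,n\}$. We write $V_A:=(V_i)_{i\in A}$. Let $\cS$ be the support of $P_S$, and assume $|\cS|\ge2$. ``Uniform'' means uniform on $\cS$. Fix distinct secrets $s_1,s_2$ having the two largest probabilities $p_1\ge p_2$.

\subsection{Access Structures and Secret Sharing Schemes}
An {\em access structure} $\varGamma$ divides the subsets of $[n]$ into {\em qualified} and {\em forbidden} sets. We always assume that supersets of qualified sets are qualified, that $[n]$ is qualified, and that $\emptyset$ is forbidden. An SSS for $(\varGamma,P_S)$ is a joint distribution of $(S,V_1,\dots,V_n)$ in which $S$ has distribution $P_S$ and is a function of $V_Q$ for each qualified $Q$.

An SSS is {\em perfect} if $V_F$ is independent of $S$ for every forbidden $F$, and {\em non-perfect} otherwise. Perfect schemes exist for every access structure and every finite set of secrets \cite{ISN}.

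\subsection{Information Measures and Security Criteria}
The min-entropy and the conditional min-entropy are
\begin{align*}
\Rm(X)&:=-\log\max_x P_X(x),\\
\Rm(X|Y)&:=-\log\sum_y\max_x P_{XY}(x,y).
\end{align*}

\begin{de}[\cite{IS14}]
An SSS is {\em $\Rm$-secure} if $\Rm(S|V_F)=\Rm(S)$ for every forbidden $F$. It is {\em ideal} if, in addition, $\Rm(V_i)=\Rm(S)$ for all $i$.
\end{de}

The worst-case share size for a given distribution is
\[
\lambda_n(P_S):=\max_{\varGamma}\ \inf_{\varPi}\ \max_{i\in[n]}\Rm(V_i),
\]
where $\varGamma$ ranges over the access structures on $[n]$ and $\varPi$ over the $\Rm$-secure SSSs for $(\varGamma,P_S)$.

\begin{lem}\label{lem:dom}
An SSS is $\Rm$-secure if and only if
\begin{align}\label{eq:dom}
\Pr[S=s,V_F=v]\le\Pr[S=s_1,V_F=v]
\end{align}
for all forbidden $F$ and all $s,v$. In that case, equality holds in \eqref{eq:dom} whenever $P_S(s)=p_1$. In particular, an $\Rm$-secure SSS with a uniform secret is perfect.
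\end{lem}

{\em Proof.} We have $\sum_v\max_sP_{SV_F}(s,v)\ge\sum_vP_{SV_F}(s_1,v)=p_1$, with equality exactly when \eqref{eq:dom} holds. If $P_S(s)=p_1$, the two sides of \eqref{eq:dom} have the same sum over $v$. \done

\section{Lower Bounds on Share Sizes}\label{sec:LB}
Given an SSS, let $\star_i$ be a most likely value of $V_i$, and put
\[
X:=\{i\in[n]:V_i=\star_i\}.
\]
Then $\Pr[i\in X]=2^{-\Rm(V_i)}$. Our lower bounds come from studying the random set $X$.

\begin{thm}\label{thm:LB}
Put $\kappa:=|\cS|p_1$.
\begin{itemize}
\item[(A)] For $n\ge2$, every $\Rm$-secure $(2,n)$-threshold SSS has a share with
\[
2^{-\Rm(V_i)}\le p_1-p_2+2\sqrt{\kappa/n}.
\]
\item[(B)] For every sufficiently large $n$, there is an access structure on $[n]$ for which every $\Rm$-secure SSS with $p_1=p_2$ has a share with
\[
2^{\Rm(V_i)}\ge \frac{n}{5\kappa\lceil\log n\rceil^{15}}.
\]
\item[(C)] If $m\ge2$ and $n\ge m+2\lceil\log m\rceil+1$, there is an access structure on $[n]$ for which every $\Rm$-secure SSS with a uniform secret on $t$ values has a share with
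\[
2^{\Rm(V_i)}\ge t-1+\frac{m}{(1+m/t)^2}.
\]
\end{itemize}
\end{thm}

{\em Proof.} For (A) we adapt the collision argument of Kilian and Nisan (see \cite{BGK}). Put $a_i(s):=\Pr[i\in X,S=s]$. Two outcomes with different secrets agree in at most one share. Taking independent outcomes with secrets $s\ne s_1$ and $s_1$, and using \eqref{eq:dom}, we get
\[
\sum_i a_i(s)^2\le\sum_i a_i(s)a_i(s_1)\le p_1P_S(s).
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\frac1n\sum_i\sum_{s\ne s_1}a_i(s)\le\sum_s\sqrt{p_1P_S(s)/n}\le\sqrt{\kappa/n}.
\]
Summing \eqref{eq:dom} for $F=\{i\}$ over $v\ne\star_i$ gives $p_2-a_i(s_2)\le p_1-a_i(s_1)$. Hence
\[
\Pr[i\in X]\le p_1-p_2+2\sum_{s\ne s_1}a_i(s),
\]
and (A) follows by averaging over $i$. Parts (B) and (C) are proved in Appendices~\ref{app:B} and~\ref{app:C}. \done

\section{Existence of Nearly Optimal SSSs for General Access Structures}\label{sec:general}

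\subsection{Existence for Arbitrary Distributions}

\begin{thm}\label{thm:main}
For every access structure $\varGamma$ on $[n]$ and every $P_S$, there is an $\Rm$-secure SSS satisfying \eqref{eq:main} for all $i$. If $S$ is uniform on $t$ values, it satisfies $2^{\Rm(V_i)}\le t+n-1$. If $S$ is non-uniform and $\varGamma$ has a nonempty forbidden set, it is non-perfect.
\end{thm}

Both conditions in the last sentence are necessary for a non-perfect $\Rm$-secure SSS to exist: the first by Lemma~\ref{lem:dom}, and the second by definition. Before proving the theorem, we compare it with the lower bounds.

\begin{cor}\label{cor:tight}
\begin{itemize}
\item[(i)] For fixed $P_S$ with $p_1>p_2$,
\[
\lim_{n\to\infty}\lambda_n(P_S)=-\log(p_1-p_2).
\]
\item[(ii)] For fixed $P_S$ with $p_1=p_2$,
\[
\lambda_n(P_S)=\log n+O(\log\log n).
\]
\item[(iii)] There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $P_S$ uniform on any number $t\ge2$ of values,
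\[
t+\frac{cn}{(\log n)^{15}}\le 2^{\lambda_n(P_S)}\le t+n-1.
\]
If $n\to\infty$ and $t/n\to\infty$, then $2^{\lambda_n(P_S)}=t+(1-o(1))n$.
\end{itemize}
\end{cor}

{\em Proof.} The upper bounds are in Theorem~\ref{thm:main}. Theorem~\ref{thm:LB}(A) and (B) give the lower bounds in (i) and (ii). For (iii), note that $\kappa=1$ and put $a:=n/(5\lceil\log n\rceil^{15})$. If $t\le a/2$, part (B) gives the lower bound $t+a/2$. Otherwise, part (C) with $m=\lfloor a/2\rfloor$ gives $t-1+m/4$. The last assertion follows from (C) with $m=n-2\lceil\log n\rceil-1$. \done

\subsection{Reduction to Uniform Secrets}
Call a perfect SSS with a uniform secret in $\{0,\dots,t-1\}$, $t\ge2$, {\em pointed} if there is a share symbol $\star$ with two properties:
\begin{itemize}
\item each participant $i$ receives $\star$ with probability $q_{t,i}<1$;
\item if all members of a qualified set receive $\star$, the secret is $0$.
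\end{itemize}
We also put $q_{1,i}:=1$.

Writing a distribution as a mixture of uniform distributions is a standard device \cite{CG}. We need every component to contain $s_1$, and we arrange this by systematic sampling \cite{Madow}.

\medskip\noindent
{\em Construction $\varPi_1$:} Choose $h$ with $p_2\le h\le\min\{p_1,1-p_1\}$. Put $M:=1-p_1+h$ and $\theta:=M/h\ge2$. Suppose that pointed schemes for $\varGamma$ are given for $t=\lfloor\theta\rfloor$ and $t=\lceil\theta\rceil$.

Label $[0,h)$ and $[M,1)$ by $s_1$. Divide $[h,M)$ into half-open intervals, one of length $P_S(s)$ with label $s$ for each $s\ne s_1$. Let $x$ be uniform in $[0,1)$, and let $S$ be its label. If $x\ge M$, put $T:=\{s_1\}$. Otherwise, let $T$ be the set of labels of the points of $[0,M)$ congruent to $x$ modulo $h$. Given the secret, the dealer samples $T$ from its conditional distribution.

If $|T|=1$, everybody receives $\star$. Otherwise the dealer shares $S$ by the pointed scheme of size $|T|$, using a fixed bijection $T\to\{0,\dots,|T|-1\}$ that sends $s_1$ to $0$. The set $T$ is appended to every share other than $\star$.

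\begin{lem}\label{lem:mix}
The scheme $\varPi_1$ is an $\Rm$-secure SSS for $(\varGamma,P_S)$. With probability $p_1-h$ we have $|T|=1$, and otherwise $|T|\in\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$. Moreover,
\begin{align}\label{eq:mix}
\Pr[V_i=\star]=\mathbb E\,q_{|T|,i},\qquad \mathbb E\,\frac1{|T|}=p_1.
\end{align}
If $S$ is non-uniform and some nonempty set is forbidden, then $\varPi_1$ is non-perfect.
\end{lem}

{\em Proof.} A residue class modulo $h$ has $\lfloor\theta\rfloor$ or $\lceil\theta\rceil$ points in $[0,M)$. One of them lies in $[0,h)$. Their labels are distinct, since each labelled interval in $[0,M)$ has length at most $h$. Hence $s_1\in T$, and $S$ is uniform on $T$ given $T$. This proves the claims about $|T|$ and \eqref{eq:mix}.

A qualified set holding only $\star$'s outputs $s_1$. Any other qualified set learns $T$ and decodes the corresponding pointed scheme. For a forbidden set $F$, the shares $V_F$ are independent of $S$ given $T$. Therefore
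\[
P_{SV_F}(s,v)=\sum_{A\ni s}\frac{\Pr[T=A,V_F=v]}{|A|}.
\]
This is largest at $s=s_1$, so Lemma~\ref{lem:dom} gives security.

Finally, let $\{j\}$ be forbidden. With positive probability $V_j\ne\star$. Given such a share, $S$ is uniform on the set named in the share. This differs from $P_S$ if $P_S$ is non-uniform. \done

\subsection{Construction of Pointed Schemes from an Urn}
We want each participant to receive $\star$ with probability close to $1/t$. For each $i$, the other participants will share a substitute secret $U_i$, which they use when $i$ holds $\star$. The difficulty is that a forbidden set may learn many of the $U_i$ and may also see that one of its own members holds $\star$. Drawing the $U_i$ from P\'olya's urn \cite{Feller} makes all this information independent of the secret.

\medskip\noindent
{\em Construction $\varPi_2$:} Let $S$ be uniform in $\{0,\dots,t-1\}$. A participant who is qualified alone receives $S$, with $0$ written as $\star$. Let $N$ be the set of the remaining participants, and put $\nu:=|N|$. If $N\neq\emptyset$, the dealer continues as follows.
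\begin{enumerate}
\item Independently of $S$, draw $U=(U_i)_{i\in N}$ in $\{0,\dots,t-1\}^N$ with probability
\[
\pi_N(u):=\frac{\prod_{s=0}^{t-1} m_s(u)!}{t(t+1)\cdots(t+\nu-1)},
\]
where $m_s(u):=|\{i:u_i=s\}|$. This is the law of $\nu$ draws from an urn that starts with one ball of each of $t$ colours, when each drawn ball is returned together with a copy.
\item Choose $J$ uniformly from $\{i\in N:U_i=S\}$. If this set is empty, put $J:=\bot$.
\item Share $S$ among $N$ by a perfect scheme for the restriction of $\varGamma$ to $N$. For each $i\in N$, share $U_i$ among $N\setminus\{i\}$ by a perfect scheme in which $A$ is qualified exactly when $A\cup\{i\}$ is qualified in $\varGamma$. These sharings use independent randomness. If a sharing has no qualified set, its pieces are constant.
\item Participant $J$, if there is one, receives only $\star$. Every other member of $N$ receives its pieces from step 3.
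\end{enumerate}

\begin{lem}\label{lem:urn}
The scheme $\varPi_2$ is a pointed SSS for $\varGamma$, with $q_{t,i}\ge1/(t+n-1)$ for all $i$.
\end{lem}

{\em Proof.} A qualified set not contained in $N$ has a member who holds $S$. Let $Q\subseteq N$ be qualified. If no member of $Q$ holds $\star$, it recovers $S$ from the first sharing. If $j\in Q$ holds $\star$, then $Q\setminus\{j\}$ recovers $U_j=S$. Since $|Q|\ge2$, its members never all hold $\star$. This proves correctness and the second property of a pointed scheme.

Fix $j\in N$, a secret $s$, and a vector $u'$ indexed by $N\setminus\{j\}$. Extend $u'$ to $u$ by $u_j:=s$. Then
\begin{align}
&\Pr[S=s,\ J=j,\ U_{N\setminus\{j\}}=u']\nonumber\\
&\qquad=\frac1t\cdot\frac{\pi_N(u)}{m_s(u)}=\frac{\pi_{N\setminus\{j\}}(u')}{t(t+\nu-1)}.\label{eq:urn}
\end{align}
Summing over $s$ and $u'$ gives $q_{t,j}=1/(t+\nu-1)$. Participants outside $N$ have $q_{t,i}=1/t$.

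It remains to prove perfect security. Let $F$ be forbidden, so that $F\subseteq N$. Put $J_F:=J$ if $J\in F$, and $J_F:=\bot$ otherwise. By \eqref{eq:urn},
\[
\Pr[S=s,\ J_F=j,\ U_{N\setminus F}=w]
\]
does not depend on $s$ when $j\in F$. Neither does $\Pr[S=s,U_{N\setminus F}=w]$, because $U$ is independent of $S$. By subtraction, the same holds for $j=\bot$. Thus $(J_F,U_{N\setminus F})$ is independent of $S$.

The set $F$ is forbidden in the sharing of $S$. For $j\in F$, the set $F\setminus\{j\}$ is forbidden in the sharing of $U_j$. Hence, given $(S,U,J)$, the distribution of the pieces prepared for $F$ depends only on $U_{N\setminus F}$. The shares $V_F$ are determined by these pieces and $J_F$. So $V_F$ is independent of $S$. \done

{\em Proof of Theorem~\ref{thm:main}.} Use $\varPi_2$ in $\varPi_1$ with $h=p_2$. By Lemmas~\ref{lem:mix} and~\ref{lem:urn}, only the share sizes remain to be checked, and
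\[
\Pr[V_i=\star]\ge p_1-p_2+\frac{p_2\theta}{\lceil\theta\rceil+n-1}.
\]
The right side is at least $p_1-p_2$. For a uniform secret, $\theta=t$ and it equals $1/(t+n-1)$. In general $\theta=1+(1-p_1)/p_2\ge1/p_1$, so it is at least
\[
p_1-\frac{p_2n}{\theta+n}\ge p_1-\frac{p_1n}{1/p_1+n}=\frac1{1/p_1+n}.
\]
This proves \eqref{eq:main}. \done

\begin{rem}
Theorem~\ref{thm:main} bounds min-entropy, which is the measure of share size used in \cite{IS14}. It does not bound storage. The shares other than $\star$ contain pieces of ordinary perfect schemes and may be long.
\end{rem}

\section{Existence of Ideal SSSs Based on Min-Entropies}\label{sec:ideal}
In this section there are no redundant participants: each one belongs to a minimal qualified set. Then $\Rm(V_i)\ge\Rm(S)$ in every $\Rm$-secure SSS \cite[Corollary~2]{IS14}.

An access structure is a {\em port} of a matroid on $\{0\}\cup[n]$ if its qualified sets are the subsets of $[n]$ that span $0$. A matroid is {\em binary} if it is representable over $\mathbb F_2$, and {\em regular} if it is represented by a totally unimodular matrix.

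\begin{thm}\label{thm:ideal}
Let $\varGamma$ have no redundant participants.
\begin{itemize}
\item[(A)] If $\varGamma$ is a port of an $\mathbb F_t$-representable matroid and
\begin{align}\label{eq:cond}
p_2\le\frac{1-p_1}{t-1}\le p_1,
\end{align}
then $(\varGamma,P_S)$ has an ideal SSS.
\item[(B)] If $\varGamma$ is a port of a regular matroid, then $(\varGamma,P_S)$ has an ideal SSS for every $P_S$.
\item[(C)] If $(\varGamma,P_S)$ has an ideal SSS for some $P_S$, then $\varGamma$ is a matroid port.
\item[(D)] If $|\cS|=2$, then $(\varGamma,P_S)$ has an ideal SSS if and only if $\varGamma$ is a port of a binary matroid.
\end{itemize}
The schemes constructed for (A), (B) and (D) are non-perfect if $S$ is non-uniform and some nonempty set is forbidden.
\end{thm}

\begin{rem}
The distributions of \cite[Theorem~4]{IS14} have $|\cS|=t$ and $p_2=(1-p_1)/(t-1)$, and the structures there are thresholds with $n<t$. This is a special case of (A), which does not require $|\cS|$ to be a prime power. Part (B) includes the $(n,n)$-threshold structure, for which the binary scheme of \cite[Theorem~3]{IS14} is not ideal.
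\end{rem}

For the necessary conditions we use the following two facts. A value is {\em possible} if it has positive probability.

\begin{lem}\label{lem:rigid}
In an ideal SSS, let $\star_i$ be a most likely value of $V_i$. Let $F$ be forbidden, let $F\cup\{i\}$ be qualified, and let $v$ be a possible value of $V_F$. Then $(v,\star_i)$ is possible. If $s$ is the secret that it determines, then, given $V_F=v$, we have $V_i=\star_i$ if and only if $S=s$.
\end{lem}

{\em Proof.} By correctness there is a function $f$ such that $V_i=\star_i$ implies $S=f(V_F)$. By \eqref{eq:dom},
\[
P_{V_iV_F}(\star_i,v)\le P_{SV_F}(f(v),v)\le P_{SV_F}(s_1,v).
\]
Both outer terms sum to $p_1$ over $v$, so equality holds throughout. By \eqref{eq:dom} again, the last term is positive for every possible $v$. \done

\begin{prop}[Seymour \cite{Seymour}; see also \cite{MP,MB}]\label{prop:seymour}
Suppose that $\varGamma$ is not a matroid port. After renumbering the participants, there are $k\ge4$ and $B\subseteq[n]\setminus[k]$ such that the minimal sets $A\subseteq[k]$ with $A\cup B$ qualified form one of the families
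\begin{gather*}
\{12,13,24\},\quad\{12,13,14,24\},\quad\{12,13,234\},\\
\{12,\,13,\,\dots,\,1k,\ 23\cdots k\}.
\end{gather*}
Here $k=4$ in the first three cases, and $12$ stands for $\{1,2\}$.
\end{prop}

The use of this result in secret sharing is due to Mart\'i-Farr\'e and Padr\'o \cite{MP}.

\medskip
{\em Proof of Theorem~\ref{thm:ideal}.} (A) Let $G$ be a representing matrix of full row rank, with columns $0,\dots,n$. In the usual linear scheme \cite{BD}, the secret and the shares are the coordinates of $yG$ for a uniform vector $y$. This scheme is pointed with $\star=0$ and $q_{t,i}=1/t$. Apply $\varPi_1$ with $h=(1-p_1)/(t-1)$, which is allowed by \eqref{eq:cond} and gives $\theta=t$. By \eqref{eq:mix}, $\Pr[V_i=\star]=p_1$, so the scheme is ideal.

(B) Take $G$ totally unimodular. Every basis has determinant $\pm1$. So, for every integer $t\ge2$, independent columns give independent uniform coordinates of $yG$ over $\mathbb Z_t$. Also, a column spanned by an independent set is an integer combination of that set. Thus the linear scheme works over every $\mathbb Z_t$ (cf.\ \cite{BC}) and is pointed with $q_{t,i}=1/t$. Apply $\varPi_1$ with $h=p_2$ and use \eqref{eq:mix}. In (A) and (B), the claim on non-perfectness follows from Lemma~\ref{lem:mix}.

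(C) Suppose that $\varGamma$ has an ideal SSS but is not a matroid port. In each case of Proposition~\ref{prop:seymour}, the unions of $B$ with $\{1,2\}$, $\{1,3\}$ and $\{2,\dots,k\}$ are qualified. Its unions with $\{1\}$, $\{2,3\}$ and $\{3,\dots,k\}$ are forbidden.

Fix a possible value $b$ of $V_B$, and let $(b,v_3)$ be possible. Lemma~\ref{lem:rigid} for $F=B\cup\{3,\dots,k\}$ and $i=2$ shows that $(b,v_3,\star_2)$ is possible. For $F=B\cup\{2,3\}$ and $i=1$, it then shows that $(b,v_3,\star_2,\star_1)$ is possible. Hence $(b,v_3,\star_1)$ determines the same secret $\sigma$ as $(b,\star_1,\star_2)$, and $\sigma$ does not depend on $v_3$. Now apply the lemma to $F=B\cup\{3\}$ and $i=1$. Given $V_B=b$, we obtain
\[
V_1=\star_1\iff S=\sigma.
\]

Since $B\cup\{1\}$ is forbidden, \eqref{eq:dom} shows that every possible $(b,v_1)$ occurs together with $S=s_1$. Taking $v_1=\star_1$ gives $\sigma=s_1$. It follows that no other $v_1$ is possible, so $S=s_1$ whenever $V_B=b$. As $b$ was arbitrary, $S$ is constant. This contradicts $|\cS|\ge2$.

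(D) Sufficiency is (A) with $t=2$. For necessity, identify $\cS$ with $\mathbb F_2$, and let $Z_i\in\mathbb F_2$ be the indicator of $V_i\ne\star_i$. Let $Q$ be a minimal qualified set. We claim that $S+\sum_{i\in Q}Z_i$ is constant.

Take an outcome with $Z_i=1$ for some $i\in Q$. By Lemma~\ref{lem:rigid}, there is an outcome with the same shares on $Q\setminus\{i\}$, with $Z_i=0$, and with the other secret. The sum is unchanged. Repeating this step, we reach the shares $(\star_i)_{i\in Q}$, which determine the secret. This proves the claim.

Let $\mathcal C$ be the binary linear code spanned by the differences of possible values of $(S,Z_1,\dots,Z_n)$. By the claim, a codeword that vanishes on a qualified set also vanishes at coordinate $0$. If $F$ is forbidden, \eqref{eq:dom} gives two outcomes with the same $V_F$ and different secrets. Their difference vanishes on $F$ but not at $0$. Therefore $\varGamma$ is the port of the column matroid of a generator matrix of $\mathcal C$. \done

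\begin{rem}
We leave two questions open. One is whether the factor $(\log n)^{15}$ in Corollary~\ref{cor:tight}(iii) can be removed. The other is exactly which matroid ports are ideal for a given distribution with $|\cS|\ge3$.
\end{rem}

\appendices

\section{Proof of Theorem~\ref{thm:LB}(B)}\label{app:B}
We build an access structure for which $X$ is usually small. If a set $C$ often contains many elements of $X$, we find a set of half the size that often contains almost as many. After $\lceil\log n\rceil$ halvings this is absurd.

Let $n$ be large, and put
\begin{gather*}
L:=\lceil\log n\rceil,\quad \eta:=\frac1{8L},\quad r:=32L^2,\quad D_0:=L^{15},\\
W:=8(r+4)L^2,\quad K:=LW,\quad\delta:=W^{-2}.
\end{gather*}

\subsection{The Access Structure}
There is a graph on $[n]$, with edges labelled from $[K]$, such that every vertex set $U$ of size $u\ge D_0$ satisfies:
\begin{itemize}
\item[(G1)] at most $\delta u^2$ ordered pairs in $U^2$ have equal or adjacent entries;
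\item[(G2)] $U$ contains an edge of every label.
\end{itemize}
To see this, treat the pairs independently. Give a pair each label with probability $\delta/(4K)$, and make it a non-edge otherwise. Since $\delta u\ge2$, (G1) holds if $U$ spans at most $\delta u^2/4$ edges. The expected number is at most $\delta u^2/8$. By the Chernoff bound and $\delta/K=\Theta(L^{-13})$, a given $U$ fails with probability at most
\[
e^{-\delta u^2/24}+Ke^{-\delta u(u-1)/(8K)}=e^{-\Omega(uL^2)}.
\]
There are at most $2^{uL}$ sets of size $u$, so a union bound proves existence.

Declare $Q\subseteq[n]$ qualified if it contains an edge whose label is less than $|Q|$. This is an access structure, and its singletons are forbidden.

\subsection{Three Counting Facts}
Write $N[A]$ for the vertices in $A$ or adjacent to $A$. We identify a tuple with its set of entries when convenient. A tuple is {\em independent} if its entries are distinct and pairwise non-adjacent. A {\em $k$-trigger} is a tuple $(z,z',v_1,\dots,v_r)$ of distinct vertices whose only edge is $zz'$, with label $k$. For every $U$ of size $u\ge2D_0$:
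\begin{itemize}
\item[(C1)] $U$ contains at least $u^r/2$ $k$-triggers for each $k\in[K]$;
\item[(C2)] $U$ contains at least $u^W/2$ independent $W$-tuples;
\item[(C3)] at most $u^W/8$ tuples $\omega\in U^W$ have $|U\cap N[\omega]|>\eta u$.
\end{itemize}

For (C1), by (G1) at least half of the $z\in U$ have $|U\cap N[z]|\le2\delta u$. By (G2), two of them form an edge $zz'$ with label $k$. A uniform tuple in $U^r$ fails to complete it to a trigger with probability at most $4r\delta+\binom r2\delta\le1/2$. Fact (C2) follows from $\binom W2\delta\le1/2$. For (C3), the mean of $|U\cap N[\omega]|$ is at most $W\delta u=u/W$. Apply Markov's inequality and $\eta W\ge8$.

\subsection{The Halving Step}
Fix an $\Rm$-secure SSS with $p_1=p_2$. Let $\mathbb P$ denote probability conditioned on $S\in\{s_1,s_2\}$, and let $\mathbb P_F:=\mathbb P[\,\cdot\mid F\subseteq X]$. Consider the two numbers $\mathbb P[A\subseteq X,S=s_c]$, $c=1,2$. If $A$ is forbidden, they are equal by Lemma~\ref{lem:dom}. If $A$ is qualified, at least one is zero.

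Call $(F,C,D)$ {\em admissible} if $F$ is an independent set with $\mathbb P[F\subseteq X]>0$, the set $C$ is disjoint from $N[F]$, and
\[
\mathbb P_F[\,|X\cap C|\ge D\,]\ge1/n.
\]

\begin{lem}\label{lem:half}
Let $(F,C,D)$ be admissible, with $|F|\le K-W$ and $(1-\eta)^4D\ge2D_0$. Then there is an admissible triple $(F',C',(1-\eta)^4D)$ with $|F'|=|F|+W$ and $|C'|\le|C|/2$.
\end{lem}

{\em Proof.} We first halve $C$, at a large cost in probability. Put $k:=|F|+r+2\le K$. For a $k$-trigger $\tau$ in $C$, the set $F\cup\tau$ has size $k$, and its only edge has label $k$. So it is forbidden, and all its proper supersets are qualified. Hence the two sets
\[
Y_c(\tau):=\{w\in C\setminus\tau:\ \mathbb P_F[\tau\cup\{w\}\subseteq X,\,S=s_c]>0\},
\]
for $c=1,2$, are disjoint. Choose $c(\tau)$ with $|Y_{c(\tau)}(\tau)|\le|C|/2$. Let $E_\tau$ be the event that $\tau\subseteq X$ and $S=s_{c(\tau)}$. Since $F\cup\tau$ is forbidden, (C1) and admissibility give
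\[
\sum_\tau\mathbb P_F[E_\tau]=\frac12\sum_\tau\mathbb P_F[\tau\subseteq X]\ge\frac{D^r}{4n}.
\]
Outcomes with $|X\cap C|<(1-\eta)D$ contribute at most
\[
n^2(1-\eta)^rD^r\le n^2e^{-4L}D^r\le\frac{D^r}{8n}
\]
to the left side. There are at most $n^{r+2}$ triggers, so one of them satisfies
\[
\mathbb P_F[E_\tau,\ |X\cap C|\ge(1-\eta)D]\ge\frac{D^r}{8n^{r+3}}\ge n^{-r-3}.
\]
Fix this $\tau$, and put $Y:=Y_{c(\tau)}(\tau)$ and $D_1:=(1-\eta)^2D$. On $E_\tau$ we have $(X\cap C)\setminus\tau\subseteq Y$, $\mathbb P_F$-almost surely. Since $r+2\le\eta(1-\eta)D$,
\begin{align}\label{eq:small}
\mathbb P_F[\,|X\cap Y|\ge D_1]\ge n^{-r-3}.
\end{align}

We now restore the probability by conditioning on $W$ further elements of $X$, in the manner of dependent random choice \cite{FS}. Let $\omega$ range over the independent $W$-tuples in $Y$. By (C2) and \eqref{eq:small},
\[
\Sigma:=\sum_\omega\mathbb P_F[\omega\subseteq X]\ge\tfrac12n^{-r-3}D_1^W.
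\]
Outcomes with $|X\cap Y|<(1-\eta)D_1$ contribute at most
\[
e^{-\eta W}D_1^W\le n^{-r-4}D_1^W\le\Sigma/4.
\]
For every other outcome, apply (C2) and (C3) to $U=X\cap Y$. At least three quarters of the independent tuples $\omega$ in $U$ satisfy $|U\setminus N[\omega]|\ge(1-\eta)|U|\ge(1-\eta)^4D$. Therefore
\[
\sum_\omega\mathbb P_F\big[\omega\subseteq X,\ |X\cap(Y\setminus N[\omega])|\ge(1-\eta)^4D\big]\ge\frac\Sigma2.
\]
So, for some $\omega$ with $\mathbb P_F[\omega\subseteq X]>0$, the sets $F':=F\cup\omega$ and $C':=Y\setminus N[\omega]$ satisfy
\[
\mathbb P_{F'}[\,|X\cap C'|\ge(1-\eta)^4D\,]\ge1/2.
\]
Since $Y\subseteq C$ avoids $N[F]$, the set $F'$ is independent and $C'$ avoids $N[F']$. \done

Suppose that $(\emptyset,[n],4D_0)$ is admissible. Since $(1-\eta)^{4L}\ge1/2$ and $K=LW$, Lemma~\ref{lem:half} can be applied $L$ times. It yields an admissible triple with $|C|\le1$ and $D\ge2D_0$, which is impossible.

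Thus $\mathbb P[\,|X|\ge4D_0]<1/n$, and the mean of $|X|$ under $\mathbb P$ is at most $4D_0+1\le5L^{15}$. Some $i$ therefore has $\mathbb P[i\in X]\le5L^{15}/n$. As $\{i\}$ is forbidden, Lemma~\ref{lem:dom} gives
\[
\Pr[i\in X]\le|\cS|\Pr[i\in X,S=s_1]=\kappa\,\mathbb P[i\in X].
\]
This proves (B). \done

\section{Proof of Theorem~\ref{thm:LB}(C)}\label{app:C}
We combine many copies of a configuration resembling the four-participant path of \cite{CSGV}. As in \cite{Csirmaz}, subsets of a logarithmic number of auxiliary participants serve as indices.

Besides the participants in $[m]$, take a participant $d$ and $\lceil\log m\rceil$ further pairs of participants. For $i\in[m]$, let $A_i$ contain one member of each pair, chosen according to the binary digits of $i-1$. These sets are nonempty, and none contains another. A set is qualified if it contains one of
\[
[m],\qquad A_i\cup\{i\},\qquad\{d,i,j\}\qquad(i,j\in[m],\ i\ne j).
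\]
Any participants left over are made qualified alone and play no role.

Consider an $\Rm$-secure SSS with $S$ uniform on $t$ values. It is perfect by Lemma~\ref{lem:dom}. Put
\[
q:=\min_{i\in[m]}\Pr[i\in X],\qquad x:=1/q-t.
\]
Let $E_i$ be the event that $i\in X$ and an independent coin shows heads, with the bias chosen so that $\Pr[E_i]=q$. The shares of a forbidden set, together with all the coins, are still independent of $S$.

We first bound $\Pr[E_i\cap E_j]$ for distinct $i,j\in[m]$. By correctness, there are secret-valued functions $f_i$ of $V_{A_i}$, $f_j$ of $V_{A_j}$ and $g$ of $V_d$ such that $S=f_i$ on $E_i$, $S=f_j$ on $E_j$, and $S=g$ on $E_i\cap E_j$. The sets $A_j\cup\{d,i\}$ and $A_i\cup A_j\cup\{d\}$ are forbidden. Hence
\begin{align*}
\Pr[E_i\cap E_j]&\le\Pr[E_i,\ S=f_j=g]=\tfrac1t\Pr[E_i,\ f_j=g]\\
&\le\tfrac1t\Pr[S=f_i,\ f_j=g]=\tfrac1{t^2}\Pr[f_j=g]\\
&=\tfrac1t\Pr[S=f_j=g].
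\end{align*}
The sets $\{d,j\}$ and $A_j$ are also forbidden, so
\begin{align*}
\Pr[S=f_j=g]&\le\Pr[E_j,\ S=g]+\Pr[S=f_j,\ \mbox{not }E_j]\\
&=\frac qt+\frac1t-q=\frac{q(1+x)}t.
\end{align*}
Therefore $\Pr[E_i\cap E_j]\le\beta:=q(1+x)/t^2$.

Let $E$ be the event that none of $E_2,\dots,E_m$ occurs. On $E_1$, the secret equals a fixed function of $V_{\{2,\dots,m\}}$, and $\{2,\dots,m\}$ is forbidden. Thus $\Pr[E_1\cap E]\le\Pr[E]/t$. Bonferroni's inequality now gives
\begin{align*}
q&\le\Pr[E_1\cap E]+(m-1)\beta\\
&\le\frac1t\Big\{1-(m-1)q+\binom{m-1}2\beta\Big\}+(m-1)\beta.
\end{align*}
Multiplying by $t/q$ and substituting $1/q=t+x$, we obtain
\[
m\le(1+x)\Big\{1+\frac{m-1}t+\binom{m-1}2\frac1{t^2}\Big\}.
\]
The expression in braces is at most $(1+m/t)^2$. Hence
\[
\max_{i\in[m]}2^{\Rm(V_i)}=t+x\ge t-1+\frac m{(1+m/t)^2},
\]
which proves (C). \done

\end{document}
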